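# A SHORT CONVERGENCE PROOF FOR THE TWO-METRIC PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-metric projection method of Gafni and Bertsekas for minimizing a continuously differentiable function over a closed convex subset of a Hilbert space. We give a short proof of their main theorem: if the scaling operators are uniformly bounded and uniformly positive definite, and the active set tolerance is continuous and positive at noncritical points, then every limit point of the iterates is critical. The proof rests on two estimates, both read off from the inequality that characterizes a projection. It needs neither their monotonicity lemma nor their case distinctions. If in addition the gradient is Lipschitz continuous, the objective is bounded below, and the tolerance is the truncated gradient projection residual, the same estimates show that this residual falls below $\eta$ within $O(\eta^{-2})$ iterations.

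**Key words.** constrained optimization, two-metric projection, Armijo rule, convergence analysis

## 1. Introduction.

Let $X$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\to R$ be continuously Fréchet differentiable. For the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in X, \tag{1}$$

Gafni and Bertsekas [1] introduced a class of iterations

$$x_{k+1}=P(x_k-\alpha_kg_k), \tag{2}$$

where $P$ is the projection on $X$ and $g_k$ is a partially scaled gradient. The class extends the gradient projection method of Goldstein [2] and Levitin and Poljak [3], and builds on the projected Newton method of Bertsekas [4]. The main theorem [1, Prop. 2] asserts that, with uniformly bounded and positive definite scaling and a suitable tolerance and Armijo-like rule, all limit points of (2) are critical.

The proof in [1] has three layers. A geometric lemma shows that $\|P(x+\alpha z)-x\|/\alpha$ is monotone in $\alpha$ (another proof is given by Calamai and Moré [5]). A descent proposition then replaces $X$ by a larger set, estimates two components of the gradient separately, and distinguishes whether one of them vanishes. Finally, a subsequence argument treats vanishing and nonvanishing stepsizes separately. We know of no other proof of the theorem in this generality. Related scaled projection schemes were studied by Gawande and Dunn [6] and Dunn [7]; we cite these two papers from memory and have not compared proofs. Wu and Xie [8] study complexity for orthant constraints.

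Our purpose is to replace the three layers by a direct argument. Write the stepsize test as $f(x)-f[x(\alpha)]\ge\sigma\alpha q(\alpha)$, where $x(\alpha)$ is the trial point. We make two observations.

a) Testing the projection inequality at one feasible point shows that the first order decrease is at least $\alpha q(\alpha)$ for small $\alpha$.

b) The same inequality shows that $q(\alpha)$ is at least a fixed multiple of $\|x-P[x-\nabla f(x)]\|^2$ for *all* $\alpha\in(0,1]$.

It follows that every iteration started near a given noncritical point lowers $f$ by a fixed amount. This proves at once that the method is well defined and that its limit points are critical.

The algorithm and the inequality in a) are due to [1]. Our test point merges the two comparisons made there into one. The splitting of the gradient is Moreau's decomposition [9]. Extracting approximate criticality from the optimality condition at a trial point, as in b), is familiar for proximal gradient methods; see, e.g., Kanzow and Mehlitz [10]. Arguing by locally uniform decrease is a classical device (Polak [11]), and Olikier and Waldspurger [12] use a related argument for gradient projection. Our contribution is the one-point derivation of a), the estimate b) for the two-metric arc, and the resulting short proof.

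Section 2 establishes the two estimates, and §3 proves the theorem. *The complete proof consists of Lemma 1 and Proposition 2.* The remaining results are supplements. Proposition 1 recovers the descent proposition of [1], §4 gives a worst-case rate under additional assumptions, and §5 covers the two extensions stated after the theorem in [1]. We do not treat the active set identification result [1, Prop. 3].

## 2. The projection arc and its descent properties.

We use two standard facts about the projection $P_S$ on a nonempty closed convex set $S\subset H$ [13, Thm. 3.16, Prop. 4.16]. It is nonexpansive, and a point $p\in S$ equals $P_S(z)$ if and only if

$$\langle z-p,\,y-p\rangle\le0\quad\forall y\in S. \tag{3}$$

When $S$ is a cone, the choices $y=0$, $y=2p$ and $y=p+w$ give

$$\langle z-p,p\rangle=0,\qquad\langle z-p,w\rangle\le0\quad\forall w\in S. \tag{4}$$

In particular $\|p\|\le\|z\|$ in that case.

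A point $x\in X$ is *critical* if $\langle\nabla f(x),y-x\rangle\ge0$ for all $y\in X$. By (3), the critical points are the zeros in $X$ of the continuous function

$$r(x)=\|x-P[x-\nabla f(x)]\|. \tag{5}$$

We now recall the construction of [1]. A representation

$$X=\{x\mid\langle a_i,x\rangle\le b_i,\ \forall i\in I\}$$

is given, with $a_i\ne0$ and $I$ possibly infinite. Fix $x\in X$ and $\varepsilon>0$, choose $I_x\subset I$ with

$$I_x\supset\{i\in I\mid\langle a_i,x\rangle\ge b_i-\varepsilon\|a_i\|\}, \tag{6}$$

and let $C=\{z\mid\langle a_i,z\rangle\le0,\ \forall i\in I_x\}$. By the Cauchy–Schwarz inequality, a point within distance $\varepsilon$ of $x$ satisfies all constraints with $i\notin I_x$. Hence

$$z\in C,\ \|z\|\le\varepsilon\quad\Longrightarrow\quad x+z\in X. \tag{7}$$

Put

$$d=P_C[-\nabla f(x)],\qquad d^+=-\nabla f(x)-d,\qquad K=\{z\in C\mid\langle z,d^+\rangle=0\}. \tag{8}$$

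By (4), $d$ lies in the closed convex cone $K$. Let $D$ be a linear operator on the span of $K$ such that, for some $\lambda_1,\lambda_2>0$,

$$\langle d,Dd\rangle\ge\lambda_1\|d\|^2,\qquad\|Dd\|\le\lambda_2\|d\|. \tag{9}$$

The search direction and the projection arc are defined by

$$\tilde d=P_K(Dd),\qquad g=-(\tilde d+d^+),\qquad x(\alpha)=P(x-\alpha g). \tag{10}$$

Since $d,\tilde d\in K$, applying (4) to $P_K$ with $w=d$ yields

$$\langle d,d^+\rangle=\langle\tilde d,d^+\rangle=0,\qquad\langle d,\tilde d\rangle\ge\langle d,Dd\rangle,\qquad\|\tilde d\|\le\lambda_2\|d\|. \tag{11}$$

The orthogonal components $d$ and $d^+$ are no longer than $\nabla f(x)$, so

$$\max\{\|g\|,\|d+\tilde d\|\}\le(1+\lambda_2)\|\nabla f(x)\|. \tag{12}$$

For $\alpha>0$, define the vector $u=u(\alpha)$ and the scalar $q(\alpha)$ by

$$x(\alpha)=x+\alpha(\tilde d+u),\qquad q(\alpha)=\langle d,Dd\rangle+\|u\|^2. \tag{13}$$

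By (9) and (11),

$$\|d\|+\|\tilde d\|+\|u\|\le\kappa\sqrt{q(\alpha)},\qquad\text{where }\kappa=1+\frac{1+\lambda_2}{\sqrt{\lambda_1}}. \tag{14}$$

Since $x-\alpha g-x(\alpha)=\alpha(d^+-u)$, condition (3) for the projection $x(\alpha)$ reads

$$\langle d^+-u,\;y-x(\alpha)\rangle\le0\quad\forall y\in X. \tag{15}$$

Both of our estimates come from this inequality.

**LEMMA 1.** *Let $\alpha>0$.*

a) *If $\alpha\|d+\tilde d\|\le\varepsilon$, then*

$$\langle\nabla f(x),x-x(\alpha)\rangle\ge\alpha q(\alpha). \tag{16}$$

b) *Without restriction on $\alpha$,*

$$r(x)\le(1+2\alpha)\kappa\sqrt{q(\alpha)}. \tag{17}$$

*Proof.* a) The point $y=x+\alpha(d+\tilde d)$ belongs to $X$ by (7), and $y-x(\alpha)=\alpha(d-u)$. Thus (15) gives

$$0\ge\langle d^+-u,\,d-u\rangle=\|u\|^2-\langle d+d^+,u\rangle. \tag{18}$$

Using this and (11), we obtain

$$\frac1\alpha\langle\nabla f(x),x-x(\alpha)\rangle=\langle d+d^+,\tilde d+u\rangle\ge\langle d,Dd\rangle+\|u\|^2.$$

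b) By (3), inequality (15) says that $x(\alpha)=P[x(\alpha)+d^+-u]$. Since $P$ is nonexpansive,

$$\begin{aligned}r(x)&\le\|x-x(\alpha)\|+\|P[x(\alpha)+d^+-u]-P[x+d^++d]\|\\&\le2\|x-x(\alpha)\|+\|d+u\|\\&=2\alpha\|\tilde d+u\|+\|d+u\|.\end{aligned}$$

Now apply (14). Q.E.D.

The next proposition is [1, Prop. 1], with the same range of stepsizes. It is not needed in §3.

**PROPOSITION 1.** *Let $x\in X$ and $\varepsilon>0$, let $I_x$ satisfy* (6), *and let $D$ be any positive definite operator on the span of $K$.*

a) *At a critical point $x$, the arc is constant: $x(\alpha)=x$ for all $\alpha\ge0$.*

b) *At a noncritical point $x$, we have $\langle\nabla f(x),g\rangle>0$ and*

$$\langle\nabla f(x),x-x(\alpha)\rangle\ge\alpha q(\alpha)>0\quad\forall\alpha\in(0,\varepsilon/\|g\|).$$

*Moreover, $f[x(\alpha)]<f(x)$ for all sufficiently small $\alpha>0$.*

*Proof.* Condition (9) concerns a single vector, so it holds for some $\lambda_1,\lambda_2>0$.

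a) By (7), $d$ is a feasible direction at $x$. Hence $0\le\langle\nabla f(x),d\rangle=-\|d\|^2$, so $d=\tilde d=0$ and $g=\nabla f(x)$. The claim follows from (3).

b) Since $\nabla f(x)\ne0$, (11) gives $\langle\nabla f(x),g\rangle=\langle d,\tilde d\rangle+\|d^+\|^2>0$. By (17), $q(\alpha)>0$.

Let $\alpha\|g\|<\varepsilon$, so that $\|x(\alpha)-x\|<\varepsilon$. The segment from $x(\alpha)$ to $x+\alpha(d+\tilde d)$ satisfies the constraints in $I_x$, because its endpoints do. Its points near $x(\alpha)$ are within $\varepsilon$ of $x$ and therefore lie in $X$. So (15) applies to $y=x(\alpha)+t\alpha(d-u)$ for small $t>0$. This gives (18), and hence (16).

Finally, $\|x(\alpha)-x\|\le\alpha\|g\|$, so (16) and (17) yield $f(x)-f[x(\alpha)]\ge\alpha\,r(x)^2/(9\kappa^2)-o(\alpha)$ as $\alpha\downarrow0$. Q.E.D.

## 3. Convergence analysis.

Fix $\beta,\sigma\in(0,1)$, constants $\lambda_1,\lambda_2>0$, and a continuous function $\varepsilon:X\to[0,\infty)$ that is positive at every noncritical point. The algorithm starts from $x_0\in X$. It leaves a critical iterate unchanged, and at a noncritical iterate $x=x_k$ it proceeds as follows.

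*Step* 1. Select $I_x$ satisfying (6) with $\varepsilon=\varepsilon(x)$, and form $d$, $d^+$ and $K$ from (8).

*Step* 2. Select $D$ satisfying (9), and form the arc (10).

*Step* 3. Set $x_{k+1}=x(\alpha_k)$, where $\alpha_k$ is the first of the numbers $\alpha=1,\beta,\beta^2,\dots$ for which

$$f(x)-f[x(\alpha)]\ge\sigma\alpha q(\alpha). \tag{19}$$

By (13),

$$\alpha q(\alpha)=\alpha\langle d,Dd\rangle+\frac{\|x(\alpha)-(x+\alpha\tilde d)\|^2}{\alpha},$$

so (19) is exactly the test [1, (73)]. In [1] it is further assumed that $\sigma<1/2$, that $D$ is self-adjoint, and that the bounds (9) hold for every vector in the span of $K$. The following result therefore contains [1, Prop. 2]. Limit points are taken in the norm topology.

**PROPOSITION 2.** *At each noncritical iterate, Step* 3 *terminates and $f(x_{k+1})<f(x_k)$. All limit points of $\{x_k\}$ are critical.*

*Proof.* Fix a noncritical point $\bar x\in X$, and put

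$$c=\left(\frac{r(\bar x)}{6\kappa}\right)^2,\qquad M=(1+\lambda_2)(1+\|\nabla f(\bar x)\|).$$

By continuity, there is $\delta\in(0,1]$ such that all $x,z\in X$ within distance $2\delta$ of $\bar x$ satisfy

$$r(x)\ge\frac{r(\bar x)}2,\qquad\varepsilon(x)\ge\delta,\qquad\|\nabla f(z)-\nabla f(x)\|\le\min\left\{1,\frac{(1-\sigma)c}{M}\right\}. \tag{20}$$

Consider an iteration started at any $x\in X$ with $\|x-\bar x\|\le\delta$. Whatever choices are made in Steps 1 and 2, (12) and Lemma 1b) give

$$\max\{\|g\|,\|d+\tilde d\|\}\le M,\qquad q(\alpha)\ge c\quad\forall\alpha\in(0,1]. \tag{21}$$

Let $0<\alpha\le\delta/M$, and note that $\delta/M\le1$. Then Lemma 1a) applies, and $\|x(\alpha)-x\|\le\alpha M\le\delta$. By the mean value theorem and (20), for some $z$ between $x$ and $x(\alpha)$,

$$f(x)-f[x(\alpha)]=\langle\nabla f(z),x-x(\alpha)\rangle\ge\alpha q(\alpha)-(1-\sigma)c\,\alpha\ge\sigma\alpha q(\alpha).$$

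Thus every $\alpha\le\delta/M$ passes the test (19), and Step 3 terminates with a stepsize in $[\beta\delta/M,1]$. By (19) and (21),

$$\|x_k-\bar x\|\le\delta\quad\Longrightarrow\quad f(x_k)-f(x_{k+1})\ge\frac{\sigma\beta\delta c}{M}>0. \tag{22}$$

Taking $\bar x=x_k$ proves the first assertion, so $\{f(x_k)\}$ is nonincreasing. If a noncritical $\bar x$ were a limit point, (22) would apply infinitely often and force $f(x_k)\to-\infty$. This is impossible, because a subsequence of $\{f(x_k)\}$ tends to $f(\bar x)$. Q.E.D.

## 4. Worst-case rate of convergence.

Since the constants in Lemma 1 are explicit, it also yields an iteration bound. We use the tolerance suggested in [1].

**PROPOSITION 3.** *In the setting of* §3, *suppose that $\nabla f$ is Lipschitz continuous on $X$ with constant $L>0$, that $f\ge f^*>-\infty$ on $X$, and that $\varepsilon(x)=\min\{\bar\varepsilon,r(x)\}$ for some $\bar\varepsilon>0$. Put*

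$$\tau=\min\left\{1,\frac{2(1-\sigma)}{L\kappa^2}\right\}.$$

*Then for each $\eta\in(0,\bar\varepsilon]$, the number of indices $k$ with $r(x_k)\ge\eta$ is at most*

$$\frac{9\kappa^2\,[f(x_0)-f^*]}{\sigma\beta\tau\,\eta^2}.$$

*Proof.* Let $x=x_k$ satisfy $r(x)\ge\eta$, so that $\varepsilon(x)\ge\eta$. Suppose that $\alpha\le\tau$ and $\alpha\|d+\tilde d\|\le\eta$. Lemma 1a), the Lipschitz condition and (14) give

$$f(x)-f[x(\alpha)]\ge\alpha q(\alpha)-\frac L2\alpha^2\kappa^2q(\alpha)\ge\sigma\alpha q(\alpha).$$

Consequently, either $\alpha_k\ge\beta\tau$ or $\alpha_k\|d+\tilde d\|>\beta\eta$.

Write $q=q(\alpha_k)$. By (17), $\sqrt q\ge\eta/(3\kappa)$, and by (14), $\sqrt q\ge\|d+\tilde d\|/\kappa$. Either alternative therefore gives $\alpha_k\sqrt q\ge\beta\tau\eta/(3\kappa)$, whence

$$f(x_k)-f(x_{k+1})\ge\sigma\alpha_kq\ge\frac{\sigma\beta\tau\eta^2}{9\kappa^2}.$$

Summing over these indices proves the bound. Q.E.D.

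For the orthant iteration of [4], Wu and Xie [8] state an $O(\eta^{-3})$ bound and obtain $O(\eta^{-2})$ after modifying the scaling. Their iterations and their measure of criticality differ from those used here, so the bounds are not directly comparable.

## 5. Variations of the algorithm.

Two extensions of the main theorem are stated in [1, §3]. The proof of Proposition 2 covers both.

*Bounds along subsequences.* Let the positive numbers $\varepsilon,\lambda_1,\lambda_2$ depend on $k$. Assume only that $\varepsilon$ and $\lambda_1$ stay bounded away from zero, and $\lambda_2$ stays bounded, along each subsequence of iterates that converges to a noncritical point. Termination of Step 3 and strict descent involve a single iteration and are unaffected. To exclude a noncritical limit point $\bar x$, we need (22) only along one subsequence converging to $\bar x$. It holds there with $c$, $M$ and $\delta$ computed from the bounds for that subsequence.

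*Iteration-dependent norms.* Let iteration $k$ be carried out with an inner product $\langle\cdot,\cdot\rangle_k$, where $m\|z\|\le\|z\|_k\le m'\|z\|$ for all $z$ and fixed $m,m'>0$. Denote the corresponding gradient, projection and residual by $\nabla_kf$, $P_k$ and $r_k$. Lemma 1 holds in each inner product with the same $\kappa$. Since $\langle\nabla_kf(x),w\rangle_k=\langle\nabla f(x),w\rangle$ for all $w$,

$$\|\nabla_kf(x)\|_k\le\frac{\|\nabla f(x)\|}m,\qquad\|\nabla_kf(z)-\nabla_kf(x)\|_k\le\frac{\|\nabla f(z)-\nabla f(x)\|}m.$$

It remains to bound $r_k$ from below near a noncritical point $\bar x$. Choose $y\in X$ with $\langle\nabla f(\bar x),\bar x-y\rangle>0$, and put $e=x-P_k[x-\nabla_kf(x)]$. By (3), $\langle e-\nabla_kf(x),\,y-x+e\rangle_k\le0$. Expanding and applying the Cauchy–Schwarz inequality gives

$$\langle\nabla f(x),x-y\rangle\le r_k(x)\left(m'\|y-x\|+\frac{\|\nabla f(x)\|}m\right).$$

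Thus $r_k$ has a positive lower bound near $\bar x$ that does not depend on $k$. The constants $c$, $M$ and $\delta$ can therefore be chosen independently of $k$, with the radius $2\delta$ replaced by $(1+1/m)\delta$, and (22) follows as before.
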